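# A One-Induction Proof of the Estimation Error Bound for N-Tuples Weak Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract.** N-tuples learning trains a binary classifier from groups of instances whose hidden labels satisfy a known constraint. The main theorem of Huang, Li, Hua and Yang bounds the estimation error of an unbiased risk minimizer for an arbitrary constraint. The proofs of such bounds known to us combine symmetrization, a contraction inequality and McDiarmid's inequality. This paper replaces the three by one short induction, using only Hoeffding's lemma and the inequalities of Jensen and Markov. The original statement omits absolute values around its coefficients and is false as printed, as we show by example. We prove the corrected statement for the same estimator and in the same generality, with half the complexity term and no tuple length inside the logarithm. The resulting bound cannot be multiplied by any constant below one.

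**Index Terms:** Weakly-supervised learning, N-tuples learning, unbiased risk estimator, estimation error bound.

## I. Introduction

Weakly-supervised learning often proceeds by rewriting the classification risk as a signed combination of observable expectations. Examples include positive-unlabeled learning [2] and learning from two unlabeled datasets [3]. General treatments obtain the combination by inverting a mixing matrix [4], [5]. In particular, Tang *et al.* [6] use the pseudoinverse to learn from any number of unlabeled datasets, and they bound the resulting estimation error.

The same method applies to similar pairs [7] and ordered pairs [8]. Huang *et al.* [1] extend it to N-tuples under an arbitrary label constraint, supplemented by pointwise unlabeled data. Their main result is an estimation error bound [1, Theorem 4] for an unbiased risk estimator [1, Theorem 2]. Tuples with a prescribed number of positives are treated in [9], and dependence within bags is studied in [10].

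The simplest proofs we know for bounds of this kind follow the textbook route [11]. McDiarmid's inequality [12] compares a uniform deviation with its mean. Symmetrization introduces a second sample and random signs. The contraction inequality [13], [14] then removes the loss. In [1], this is done for each tuple position and each label, and the resulting events are combined.

In this work, we exchange one centered loss at a time directly for one Rademacher term. The exchange rests on a small observation: after the remaining terms are split into two equal halves, the population loss and the empirical loss can be evaluated at the *same* random point. No second sample is needed, and concentration is obtained within the same induction. Table I compares what has to be proved on each route.

**Table I. Ingredients of the two proofs.**

| Purpose | Usual route | This paper |
|---|---|---|
| Introduce signs | Second sample and exchangeability | One-point inequality (9) |
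| Remove the loss | Contraction, by induction over the sample | The same inequality |
| Control the tail | McDiarmid, by a second induction with Hoeffding's lemma | Hoeffding's lemma inside the only induction |
| Pass to the minimizer | Two-sided deviations and a union bound | One one-sided deviation and Jensen's inequality |

Several ingredients are borrowed.

- The weights are those of [1] and, earlier, [6].
- Induction with an arbitrary offset, and the pairing of two suprema, come from the contraction proof of Meir and Zhang [14].
- Applying Hoeffding's lemma one coordinate at a time is the method of [12].
- One-step exchanges for Rademacher terms occur in online learning [15].
- Handling dependent sums by Jensen's inequality is due to Hoeffding [16].

We have not found the halving step or the resulting single induction in earlier work, although both are elementary.

The contributions are as follows.

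- **A shorter complete proof.** Appendices A–C prove unbiasedness and the error bound without using any result of [1] or any theorem on empirical processes.
- **The correct statement.** Absolute values must be inserted in [1, Theorem 4]. Our Theorem 2 implies the statement so corrected, and Theorem 3 shows that its overall constant is optimal.
- **Applications.** The four tasks and the corrected risk considered in [1] follow from the same argument.

## II. Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be the feature space. A label $y\in\{+1,-1\}$ has prior $\tau_y>0$ and class-conditional density $p_y$. For a loss $\ell$, the risk of $g:\mathcal X\to\mathbb R$ is
$$
R(g)=\sum_{y=\pm1}\tau_y\,\mathbb E_{p_y}[\ell(g(x),y)].
$$
Let $g^*$ minimize $R$ over a class $\mathcal G$. As usual, minimizers are assumed to exist and suprema to be measurable.

For i.i.d. points $x_i\sim q$ and independent uniform signs $\sigma_i$, the Rademacher complexity is
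$$
\mathfrak R_{n,q}(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_i g(x_i).
$$

We use Hoeffding's lemma [16]: if $V$ takes values in an interval of length $2c$, then
$$
\ln\mathbb E e^{V}\le \mathbb EV+c^2/2. \tag{1}
$$
Indeed, the second derivative of $\lambda\mapsto\ln\mathbb Ee^{\lambda V}$ is the variance of a distribution on that interval. It is therefore at most $c^2$, and Taylor's formula gives (1).

## III. Generalized Framework

This section recalls the model and estimator of [1] and states the error bound.

### A. Generation Process of Training Data

**N-tuples data.** Fix a nonempty set $\mathcal Y^{\rm sub}\subset\{\pm1\}^N$. A tuple consists of $N$ independent labeled examples, conditioned on their label vector lying in $\mathcal Y^{\rm sub}$. We observe $n_b$ independent tuples $(x_{1,i},\dots,x_{N,i})$ without their labels.

**Pointwise unlabeled data.** We also observe i.i.d. points $x_{u,1},\dots,x_{u,n_u}$ with density $\tau_+p_++\tau_-p_-$.

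To treat both kinds of data together, let $j$ range over $\{1,\dots,N,u\}$. For $j\le N$, put $n_j=n_b$ and
$$
\alpha_j=\mathbb P(y_j=+1\mid \mathbf y\in\mathcal Y^{\rm sub}).
$$
Put $\alpha_u=\tau_+$, and let $\beta_j=1-\alpha_j$ for all $j$.

**Lemma 1.** *For each $j$, the points $x_{j,1},\dots,x_{j,n_j}$ are i.i.d. with density $q_j=\alpha_jp_++\beta_jp_-$.*

Appendix A gives the proof. Samples with different indices $j$ may be dependent.

### B. Unbiased Risk Estimator

Let $\mathbf M$ be the $(N+1)\times2$ matrix with rows $(\alpha_j,\beta_j)$. As in [1], assume that it has rank two. Define
$$
\mathbf M^\dagger=(\mathbf M^\top\mathbf M)^{-1}\mathbf M^\top,\qquad w_{j,y}=\tau_y\,\mathbf M^\dagger_{y,j}.
$$
In the notation of [1], these weights are $\tau_+C_{1j}$, $\tau_-C_{2j}$, $\tau_+D_1$ and $\tau_-D_2$. The estimator and the learned classifier are
$$
\widehat R(g)=\sum_{j,y}\frac{w_{j,y}}{n_j}\sum_{i=1}^{n_j}\ell(g(x_{j,i}),y),\qquad
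\hat g\in\operatorname*{argmin}_{g\in\mathcal G}\widehat R(g). \tag{2}
$$

**Theorem 1.** *For each label $y$,*
$$
\sum_j w_{j,y}\,q_j=\tau_yp_y. \tag{3}
$$
*Consequently $\mathbb E\widehat R(g)=R(g)$ whenever the losses are integrable.*

This is also proved in Appendix A.

### C. Estimation Error Bound

**Assumptions.**

- The functions in $\mathcal G$ are uniformly bounded.
- The loss is $\rho$-Lipschitz in its first argument, and $0\le\ell(g(x),y)\le C_\ell$ for all $g\in\mathcal G$, $x$ and $y$, where $C_\ell>0$.
- For every $j$, $\mathfrak R_{n_j,q_j}(\mathcal G)\le C_{\mathcal G}/\sqrt{n_j}$.

These are the assumptions of [1], where the third appears in Appendix F. The following lemma is the only induction needed.

**Lemma 2.** *Let $x,x_1,\dots,x_n$ be i.i.d., and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of these points. Suppose that functions $f_g:\mathcal X\to[-c,c]$, indexed by $g\in\mathcal G$, satisfy $|f_g-f_h|\le r|g-h|$ pointwise, with $r\ge0$. Write $\mathbb Ef_g=\mathbb Ef_g(x)$. Then, for every bounded $a:\mathcal G\to\mathbb R$,*
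$$
\ln\mathbb E\exp\sup_g\Big[a(g)+\sum_{i=1}^n\big(\mathbb Ef_g-f_g(x_i)\big)\Big]
\le
\mathbb E\sup_g\Big[a(g)+2r\sum_{i=1}^n\sigma_ig(x_i)\Big]+\frac{nc^2}{2}. \tag{4}
$$

Appendix B gives the proof. Now set
$$
A=\sum_{j=1}^N\sum_y|w_{j,y}|,\qquad B=\sum_y|w_{u,y}|,\qquad W=\frac A{\sqrt{n_b}}+\frac B{\sqrt{n_u}}.
$$

**Theorem 2 (Main theorem).** *For $\delta\in(0,1)$, let*
$$
\varepsilon(\delta)=W\Big(2\rho C_{\mathcal G}+C_\ell\sqrt{2\ln(1/\delta)}\Big).
$$
*With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*
$$
R(g)-R(g^*)\le\widehat R(g)-\widehat R(g^*)+\varepsilon(\delta). \tag{5}
$$
*In particular, $R(\hat g)-R(g^*)\le\varepsilon(\delta)$ on this event.*

Appendix C gives the proof. To compare with [1], define
$$
K(A,B)=\frac{A}{\sqrt{n_b}}\Big(4\rho C_{\mathcal G}+C_\ell\sqrt{2\ln\tfrac{4N}{\delta}}\Big)
+\frac{B}{\sqrt{n_u}}\Big(4\rho C_{\mathcal G}+C_\ell\sqrt{2\ln\tfrac{4}{\delta}}\Big). \tag{6}
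$$
The bound printed in [1, Theorem 4] is $K(A_0,B_0)$, with the signed sums
$$
A_0=\sum_{j=1}^N\sum_yw_{j,y},\qquad B_0=\sum_yw_{u,y}.
$$
Its proof takes the weights out of an absolute value as though they were nonnegative. Restoring the absolute values gives the corrected bound $K(A,B)$. Since $\varepsilon(\delta)\le K(A,B)$ term by term, Theorem 2 proves that bound in full.

The next result shows that a correction is necessary and that Theorem 2 is sharp. It is not used in proving Theorem 2.

**Theorem 3.** *There are problems satisfying all the assumptions above for which the following hold.*

1. *For any given $N\ge2$ and $\theta\in(0,1)$, some problem and some $\delta$ satisfy $\mathbb P\big(R(\hat g)-R(g^*)>\theta\varepsilon(\delta)\big)>\delta$.*
2. *For every $N\ge2$, the printed bound $K(A_0,B_0)$ fails for similar tuples, even after multiplication by any fixed constant.*
3. *For comparison tuples with $N=2$, no learning rule with values in $\mathcal G$ satisfies the printed bound for all class-conditional densities.*

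Appendix D gives the proof.

## IV. Specific Applications

For each task with $N\ge2$, it remains only to compute the $\alpha_j$ and check the rank condition. In the symmetric case the weights have a simple form.

**Corollary 1.** *Suppose that $\alpha_1=\dots=\alpha_N=\alpha\ne\tau_+$, and let $\kappa=\tau_+\tau_-/(\alpha-\tau_+)$. Then*
$$
w_{j,\pm}=\pm\kappa/N\quad(j\le N),\qquad w_{u,\pm}=\tau_\pm\mp\kappa. \tag{7}
$$
*Thus Theorem 2 holds with $A=2|\kappa|$ and $B\le1+2|\kappa|$, whereas $A_0=0$ and $B_0=1$.*

*Proof.* Equal rows of $\mathbf M$ give equal columns of $\mathbf M^\dagger$. Hence $\mathbf M^\dagger\mathbf M=I$ yields
$$
Nw_{1,y}+w_{u,y}=\tau_y,\qquad N\alpha w_{1,y}+\tau_+w_{u,y}=\tau_+\mathbf 1\{y=+1\}.
$$
The unique solution is (7). ∎

The factor $1/\sqrt{Nn_b}$ in [1, Theorem 5] treats all instances in the tuples as one i.i.d. sample. If that additional hypothesis and the complexity assumption hold for the pooled sample, our proof also replaces $A/\sqrt{n_b}$ by $A/\sqrt{Nn_b}$. Under the model of Section III-A alone, Theorem 3(1) rules out this gain in general.

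### A. Case 1: N-Tuples Comparisons

The admissible label vectors are the nonincreasing ones, so
$$
\alpha_j=\frac{\sum_{k=j}^N\tau_+^k\tau_-^{N-k}}{\sum_{k=0}^N\tau_+^k\tau_-^{N-k}}.
$$
These numbers strictly decrease in $j$. Theorem 2 therefore applies for every prior.

### B. Case 2: N-Tuples Similarities

All labels agree. For $\tau_+\ne1/2$, Corollary 1 applies with
$$
\alpha=\frac{\tau_+^N}{\tau_+^N+\tau_-^N},\qquad
\kappa=\frac{\tau_+^N+\tau_-^N}{\tau_+^{N-1}-\tau_-^{N-1}}. \tag{8}
$$

### C. Case 3: Mixed-Class N-Tuples

The two constant label vectors are excluded. For $\tau_+\ne1/2$, Corollary 1 applies with
$$
\alpha=\frac{\tau_+-\tau_+^N}{1-\tau_+^N-\tau_-^N},\qquad
\kappa=\frac{1-\tau_+^N-\tau_-^N}{\tau_-^{N-1}-\tau_+^{N-1}}.
$$

### D. Case 4: Not-All-Negative N-Tuples

Only the all-negative vector is excluded. For every prior, Corollary 1 applies with
$$
\alpha=\frac{\tau_+}{1-\tau_-^N},\qquad \kappa=\frac{1-\tau_-^N}{\tau_-^{N-1}}.
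$$

## V. Risk Correction

The empirical risk can be negative. Following [17] and [1], fix $k\ge0$ and put $\phi(z)=z$ for $z\ge0$ and $\phi(z)=k|z|$ for $z<0$. Let $\bar g$ minimize $\phi(\widehat R(g))$ over $\mathcal G$. Because (5) holds for all $g$ at once, it also controls $\bar g$.

**Theorem 4.** *For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
R(\bar g)-R(g^*)\le W\Big(2\rho C_{\mathcal G}+\frac{3+k}{2}\,C_\ell\sqrt{2\ln(2/\delta)}\Big).
$$

Appendix E gives the proof.

## VI. Conclusion

The estimation error bound for N-tuples learning follows from a matrix identity, one induction over the sample, and convexity of the exponential. The argument needs no independence between tuple positions. It proves the main theorem of [1], with the necessary absolute values restored, and improves its constants.

## Appendix

### A. Proof of Lemma 1 and Theorem 1

Given the label vector of a tuple, its $j$th instance has density $p_{y_j}$. Averaging over the admissible label vectors gives $q_j$, and distinct tuples are independent. The case $j=u$ holds by definition. This proves Lemma 1.

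Since $\mathbf M^\dagger\mathbf M=I$,
$$
\sum_jw_{j,y}q_j=\tau_y\sum_{y'}(\mathbf M^\dagger\mathbf M)_{y,y'}\,p_{y'}=\tau_yp_y.
$$
Integrating against $\ell(g(\cdot),y)$ and summing over $y$ gives $\mathbb E\widehat R(g)=R(g)$. ∎

### B. Proof of Lemma 2

*One point.* Let $b:\mathcal G\to\mathbb R$ be bounded, and let $\sigma$ be a uniform sign independent of $x$. For every $g$,
$$
\tfrac12b(g)+\mathbb Ef_g\le\mathbb E\sup_h\big[\tfrac12b(h)+f_h(x)\big].
$$
Splitting $b$ into two halves therefore gives
$$
\begin{aligned}
\mathbb E\sup_g\big[b(g)+\mathbb Ef_g-f_g(x)\big]
&\le\mathbb E\sup_{g,h}\Big[\tfrac{b(h)+b(g)}2+f_h(x)-f_g(x)\Big]\\
&\le\mathbb E\sup_{g,h}\Big[\tfrac{b(h)+b(g)}2+r\big(h(x)-g(x)\big)\Big]\\
&=\mathbb E\sup_g\big[b(g)+2r\sigma g(x)\big].
\end{aligned}\tag{9}
$$
In the second line, the Lipschitz condition gives $r|h(x)-g(x)|$, and the absolute value can be dropped because $g$ and $h$ may be interchanged. In the third, the suprema over $h$ and over $g$ are the contributions of $\sigma=+1$ and $\sigma=-1$.

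*Induction.* For $n=0$, both sides of (4) equal $\sup_g a(g)$. Let $n\ge1$, and define
$$
b(g)=a(g)+2r\sum_{i<n}\sigma_ig(x_i),\qquad
F(z)=\mathbb E\sup_g\big[b(g)+\mathbb Ef_g-f_g(z)\big],
$$
where $z\in\mathcal X$ is fixed and the outer expectation is over $(x_i,\sigma_i)_{i<n}$. Since $|f_g|\le c$, the values of $F$ lie in an interval of length $2c$.

Condition on $x_n=z$, and apply the case $n-1$ with the offset $a(g)+\mathbb Ef_g-f_g(z)$. Together with (1), this bounds the left side of (4) by
$$
\ln\mathbb Ee^{F(x_n)}+\frac{(n-1)c^2}{2}\le\mathbb EF(x_n)+\frac{nc^2}{2}.
$$
Finally, apply (9) conditionally on $(x_i,\sigma_i)_{i<n}$ to get
$$
\mathbb EF(x_n)\le\mathbb E\sup_g\big[b(g)+2r\sigma_ng(x_n)\big].
$$
This proves (4). ∎

### C. Proof of Theorem 2

For each pair $(j,y)$, define
$$
f^{j,y}_g(x)=\operatorname{sgn}(w_{j,y})\big[\ell(g(x),y)-\ell(g^*(x),y)\big],\qquad
U_{j,y}=\frac1{\sqrt{n_j}}\sup_g\sum_{i=1}^{n_j}\big(\mathbb E_{q_j}f^{j,y}_g-f^{j,y}_g(x_{j,i})\big).
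$$
For $\lambda>0$, apply Lemma 2 to $\lambda f_g^{j,y}/\sqrt{n_j}$, with $a=0$, $c=\lambda C_\ell/\sqrt{n_j}$ and $r=\lambda\rho/\sqrt{n_j}$. The complexity assumption gives
$$
\mathbb Ee^{\lambda U_{j,y}}\le\exp\big(2\lambda\rho C_{\mathcal G}+\lambda^2C_\ell^2/2\big). \tag{10}
$$
By Theorem 1, every $g\in\mathcal G$ satisfies
$$
R(g)-R(g^*)-\widehat R(g)+\widehat R(g^*)\le WU,\qquad
U=\sum_{j,y}\frac{|w_{j,y}|}{W\sqrt{n_j}}\,U_{j,y}.
$$
The coefficients in $U$ are nonnegative and sum to one. By Jensen's inequality, $U$ also satisfies (10), whatever the dependence among its terms. Markov's inequality with $\lambda=t/C_\ell^2$ now yields
$$
\mathbb P(U>2\rho C_{\mathcal G}+t)\le e^{-t^2/(2C_\ell^2)}.
$$
Taking $t=C_\ell\sqrt{2\ln(1/\delta)}$ proves (5). The bound for $\hat g$ follows from $\widehat R(\hat g)\le\widehat R(g^*)$. ∎

### D. Proof of Theorem 3

Let $\mathcal X=(-1,0)\cup(0,1)$, with $p_+$ uniform on $(0,1)$ and $p_-$ uniform on $(-1,0)$. Take
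$$
s(x)=\operatorname{sgn}(x),\qquad\mathcal G=\{s,-s\},\qquad\ell(z,y)=|z-y|/2,
$$
and draw the unlabeled data independently of the tuples. Since $\mathbb E|\sum_{i\le n}\sigma_i|\le\sqrt n$, the assumptions hold with $\rho=1/2$ and $C_\ell=C_{\mathcal G}=1$. Also, $R(s)=0$ and $R(-s)=1$.

*Parts 1 and 2.* Use similar tuples, fix $t>0$, and let $\tau_+\downarrow1/2$. By (8), $\alpha\to1/2$ and $A=2\kappa\to\infty$. Choose $n_b=\lceil t^2A^2\rceil$ and $n_u=n_b^2$. Since $B\le1+A$, we have $B/\sqrt{n_u}\to0$ and $W\to1/t$.

Let $\bar y$ be the average of the $n_b$ common labels of the tuples. By (7),
$$
\widehat R(s)=-\kappa\bar y+V,
$$
where the unlabeled term $V$ has variance at most $B^2/n_u\to0$. The common labels are i.i.d. signs whose variance tends to one. Moreover, $\mathbb E\widehat R(s)=0$ and $\kappa/\sqrt{n_b}\to1/(2t)$. The central limit theorem for bounded triangular arrays shows that $\widehat R(s)$ converges in distribution to $Z/(2t)$, with $Z$ standard normal.

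The weights sum to one, so $\widehat R(s)+\widehat R(-s)=1$. Thus $\hat g=-s$ whenever $\widehat R(s)>1/2$. The probability of this event tends to $Q(t)=\mathbb P(Z>t)$. With $\delta=Q(t)/2$, the excess risk therefore equals one with probability greater than $\delta$, once $\tau_+$ is close enough to $1/2$.

Along the same sequence,
$$
\varepsilon(\delta)\longrightarrow\frac{1+\sqrt{2\ln(2/Q(t))}}{t}.
$$
This limit tends to one as $t\to\infty$, because $\ln(1/Q(t))\sim t^2/2$. Choosing $t$ so that it is below $1/\theta$ proves Part 1.

For fixed $t$, we also have $K(A_0,B_0)=K(0,1)\to0$. This proves Part 2.

*Part 3.* Let $N=2$, $\tau_+=1/2$ and $n_b=n_u=n$. The label vectors $(+,+)$, $(+,-)$ and $(-,-)$ are equally likely. The rows of $\mathbf M$ are
$$
(\tfrac23,\tfrac13),\qquad(\tfrac13,\tfrac23),\qquad(\tfrac12,\tfrac12).
$$
Hence $(\tau_+,\tau_-)\mathbf M^\dagger=(\tfrac13,\tfrac13,\tfrac13)$, so $A_0=2/3$ and $B_0=1/3$.

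Consider also the problem with $p_+$ and $p_-$ interchanged, in which $-s$ is optimal. In both problems, the event that no tuple has labels $(+,-)$ has probability $(2/3)^n$. Conditional on this event, the observations have the same law in the two problems. Any learning rule therefore has excess risk one with probability at least $\frac12(2/3)^n$ in one of them.

Take $\delta=\frac14(2/3)^n$ and $n=1000$. Then
$$
K(A_0,B_0)\le\frac2{\sqrt n}+\sqrt{2\ln\frac32+\frac{2\ln32}{n}}<0.97.
$$
The printed bound is thus violated with probability at least $2\delta$. ∎

### E. Proof of Theorem 4

We have $\phi(z)=z+(1+k)\max\{0,-z\}$ and
$$
\widehat R(\bar g)\le\phi(\widehat R(\bar g))\le\phi(\widehat R(g^*)).
$$
Since $R(g^*)\ge0$, it follows that
$$
\widehat R(\bar g)-\widehat R(g^*)\le(1+k)\max\{0,R(g^*)-\widehat R(g^*)\}.
$$
Repeat Appendix C for the class $\{g^*\}$, whose Rademacher complexity is zero, using the functions $\operatorname{sgn}(w_{j,y})[\ell(g^*(x),y)-C_\ell/2]$. These are bounded in absolute value by $C_\ell/2$. Hence, with probability at least $1-\delta/2$,
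$$
R(g^*)-\widehat R(g^*)\le\tfrac12WC_\ell\sqrt{2\ln(2/\delta)}.
$$
Combining this with (5), at failure probability $\delta/2$ and with $g=\bar g$, proves the theorem. ∎
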